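# The Width of Channel Reports Needed for Scheduling under Independent Fading

Claude

*Autonomous unpublished manuscript*

**Abstract**

A channel aware scheduler optimizes over a rate region that depends on its feedback. We ask how many bits a fixed-width report must have, in the worst case, for this region to contain a fraction $1-\epsilon$ of the region under complete knowledge. The users fade independently with arbitrary bounded laws, report simultaneously once per slot, and receive their allocated share of their true rate. With one rate per user and small $\epsilon$, we find the answer up to an additive absolute constant. It is $\frac12\log_2(1/\epsilon)$ bits if one user is served at a time, and $\log_2(1/\epsilon)+\log_2\ln r$ bits if up to $r\ge2$ users are served under arbitrary compatibility constraints. It does not depend on the number of users or on the dynamic range of the fading. The same law holds with $r$ replaced by the correlation gap of the constraints, which is bounded in common interference models of any size. Without independence, no finite width suffices even for two users.

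## 1 Introduction

Opportunistic schedulers rely on channel reports, which usually travel in a control field of fixed width. Agrawal and Subramanian [1] showed that gradient schedulers maximize utility over a steady-state rate region, and that the feedback determines which region this is. Further convergence results are in [2, 3]. The conclusion of [1] singles out systems that serve several users at once as the ones where feedback matters most. It leaves open how large the region is for a given amount of feedback.

Rounding the rates gives a partial answer. Rounding each rate down to a multiple of $\epsilon$ times its mean loses at most a fraction $\epsilon$ of the region and costs $\log_2(1/\epsilon)+O(1)$ bits *on average*. With a fixed width, however, uniform or logarithmic rounding needs a number of levels that grows without bound with the peak-to-mean ratio.

In [4, 5] it is shown that little feedback preserves much of the multiuser diversity of Rayleigh channels. Heterogeneous OFDMA users are analysed in [6], and the limit of small feedback rates in [7]. The closest distribution-free results come from auctions. In [8] the welfare loss of a single-item auction with $K$ messages per bidder is bounded by $O(K^{-2})$, and [9] extends this to multilinear objectives with a fixed number of agents. These losses are additive and scale with the range of the values. The discretizations of [10] give constant-factor approximations, with supports that grow with the size of the selected set. For general constraints, thresholding followed by contention resolution [11, 12] gives a one-bit scheme that retains a fraction $1/\Gamma$, where $\Gamma$ is the correlation gap [13].

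This paper gives multiplicative guarantees for the whole region, with matching converses. First, for independent users with one rate each, we show that $K$ report levels retain a worst-case fraction

$$\frac{K}{K+\Theta(\ln\Gamma)},\qquad K\ge2,\quad \Gamma\ge3.$$

Thus one bit already retains a fraction of order $1/\ln\Gamma$, and a width independent of the network size retains $1-\epsilon$ whenever $\Gamma$ is bounded. The latter guarantee also covers users with several correlated rates.

Next, we show that the loss is of order $K^{-2}$ when one user is served at a time, but can be of order $K^{-1}$ as soon as two may be served. This makes the closing observation of [1] quantitative. For small $\epsilon$ and one rate per user, the results are as follows.

| Class of systems | Bits necessary and sufficient to retain $1-\epsilon$ |
|---|---|
| Independent users, one at a time | $\frac12\log_2(1/\epsilon)+O(1)$ |
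| Independent users, at most $r\ge2$ at a time | $\log_2(1/\epsilon)+\log_2\ln r+O(1)$ |
| Independent users, gap at most $\Gamma\ge3$ | $\log_2(1/\epsilon)+\log_2\ln\Gamma+O(1)$ |
| Two dependent users, one at a time | no finite number |

Finally, we show that a gradient scheduler approaches the best utility in the resulting region without knowing the fading laws.

## 2 The Model

There are $d$ users and a stationary ergodic channel state process whose one-slot law is $\gamma$. User $i$ has $m$ links, such as subbands or beams, with bounded peak rates $R_i=R_i(\eta)\in\mathbb R_+^m$.

In each slot the scheduler chooses an allocation $a$ from a set $\mathcal A\subset[0,1]^{d\times m}$, and user $i$ receives $a_i^TR_i$. The set $\mathcal A$ is compact, convex and coordinate convex, and it contains the unit vectors. As in [1, Section 5.4], the reports decide who is served, and a served link carries its true rate. Any feedback needed for rate selection is not counted.

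A system is *on/off* if $\mathcal A$ is the convex hull of the indicators of a family of feasible sets that is closed under taking subsets. It is *TDM* if $m=1$ and $\mathcal A$ is the unit simplex. Except in Section 5.4, we make the following assumption.

**A.** Under $\gamma$, the vectors $R_1,\dots,R_d$ are independent.

The rates of a single user may be dependent.

A *$K$-ary scheme* consists of quantizers $Y_i=q_i(R_i)\in\{1,\dots,K\}^m$ and a rule $a(Y_1,\dots,Y_d)\in\mathcal A$. It uses $\log_2K$ bits per rate, and its throughput vector is $(E[a_i(Y)^TR_i])_i$. Let $\bar{\mathcal R}_K$ be the closed convex hull of these vectors, so that randomization and time sharing are included. Let $\bar{\mathcal R}$ be the corresponding region under complete knowledge, and put

$$\rho_K:=\max\{\rho\le1:\rho\bar{\mathcal R}\subset\bar{\mathcal R}_K\}.$$

For weights $\omega\in\mathbb R_+^d$, write

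$$X_i=\omega_iR_i,\qquad \hat X_i=E[X_i\mid Y_i],\qquad f(x)=\max_{a\in\mathcal A}\langle a,x\rangle .$$

The function $f$ is increasing, convex and positively homogeneous. Under A we have $E[X_i\mid Y_1,\dots,Y_d]=\hat X_i$, so the best rule for given quantizers earns the weighted throughput $Ef(\hat X)$. Both regions are convex and coordinate convex. Comparing their support functions therefore gives

$$\rho_K=\inf_{\omega:\,Ef(X)>0}\ \sup_q\ \frac{Ef(\hat X)}{Ef(X)}.\tag{1}$$

The *correlation gap* $\Gamma\ge1$ of $\mathcal A$ is the smallest number with the following property. Whenever $\xi_1,\dots,\xi_d\in\{0,1\}^m$ are independent requests with $E\xi\in\mathcal A$, there is a rule $a(\xi)\in\mathcal A$ such that

$$E[a_i(\xi)\mid\xi_i]\ge\xi_i/\Gamma\quad\text{for all }i.\tag{2}$$

For on/off systems with $m=1$, this is the contention resolution form of the usual definition [12].

**Remark** The gap does not depend on the fading, and it is easy to bound.

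1. If $\sum_{i,l}a_{il}\le r$ on $\mathcal A$, then $\Gamma\le r+m$. Take $a=\xi/\max(1,|\xi|_1)$ and apply Jensen's inequality.
2. If $\beta\mathbf 1\in\mathcal A$, then $\Gamma\le1/\beta$.
3. Let $m=1$, and let the feasible sets be the independent sets of a conflict graph. If no neighbourhood contains more than $\Delta$ mutually compatible users, then $\Gamma\le\Delta+1$. To see this, order the requests at random and grant those that precede all requesting neighbours. The mean number of such neighbours is at most $\Delta$, so Jensen's inequality applies again. Node-exclusive interference has $\Delta\le2$ and unit-disk conflicts have $\Delta\le5$, at any network size.

**Theorem 2.1** *There are absolute constants $0<c<C$ such that the following hold under A, for every $K\ge2$.*

*(a) Every system satisfies*

$$\rho_K\ge1-\frac{2\ln(1+\Gamma)}{\lfloor K/2\rfloor}.$$

*(b) Let $\Gamma_0\ge3$, and let $\rho^*$ be the infimum of $\rho_K$ over all systems with $m=1$ and $\Gamma\le\Gamma_0$. Then*

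$$\frac{K}{K+C\ln\Gamma_0}\le\rho^*\le\frac{K}{K+c\ln\Gamma_0}.$$

*The same is true if the infimum is restricted to on/off systems.*

*(c) Over TDM systems, the supremum of $1-\rho_K$ lies between $1/(16K^2)$ and $\sin^2(\pi/(2K))$. Over on/off systems with $m=1$ that serve at most $r\ge2$ users at a time, it lies between $c$ and $C$ times $\min\{1,(\ln r)/K\}$.*

The proof occupies Sections 3 to 5.

## 3 A Price Based Feedback Rule

Fix the weights $\omega$. The rule assigns a price to each link. Below its price, a link reports its rate. Above its price, it reports the share of service that it expects to get. The rate may vary over any number of scales, but the share lies in $[0,1]$.

The prices come from the next lemma. The left side of (3) is the bound of Meilijson and Nádas [14].

**Lemma 3.1** *There is $\lambda\in\mathbb R_+^{d\times m}$ such that, with $e$ ranging over all links,*

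$$f(\lambda)+\sum_eE(X_e-\lambda_e)_+\le\Gamma\,Ef(X).\tag{3}$$

**Proof:** Let $B$ bound all the $X_e$. The function

$$\Phi(\lambda,p)=\sum_e\big[p_e\lambda_e+E(X_e-\lambda_e)_+\big]$$

is continuous, convex in $\lambda\in[0,B]^{d\times m}$ and affine in $p\in\mathcal A$. It therefore has a saddle point $(\lambda,p)$, at which its value is the left side of (3).

Choose $t_e\in[0,B]$ with $P(X_e>t_e)\le p_e\le P(X_e\ge t_e)$. Set $\xi_e=1$ if $X_e>t_e$ and $\xi_e=0$ if $X_e<t_e$, and randomize independently at equality so that $E\xi_e=p_e$. Then

$$\Phi(\lambda,p)\le\Phi(t,p)=E\langle\xi,X\rangle .$$

The pairs $(X_i,\xi_i)$ are independent across users. The rule in (2) thus gives

$$Ef(X)\ge E\langle a(\xi),X\rangle=\sum_iE\big[X_i^TE(a_i\mid\xi_i)\big]\ge E\langle\xi,X\rangle/\Gamma.\qquad\blacksquare$$

Let $N=\lfloor K/2\rfloor$ and define $\varepsilon$ by $(1+\varepsilon)^N=1+\Gamma$. The points

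$$z_n=\frac{(1+\varepsilon)^n-1}{\Gamma},\qquad 0\le n\le N,$$

divide $[0,1]$ into $N$ cells. Since $z_n=(1+\varepsilon)z_{n-1}+\varepsilon/\Gamma$, any two numbers $u,u'$ in the same cell satisfy

$$u\le(1+\varepsilon)u'+\varepsilon/\Gamma.\tag{4}$$

We design the quantizers in the order $i=1,\dots,d$. Only the design is sequential, and in operation all users report at once. Once $q_j$ has been chosen, define the inflated estimate

$$\tilde X_j=(1+\varepsilon)\hat X_j+\varepsilon\lambda_j/\Gamma.$$

For user $i$, consider the convex function

$$\psi_i(x)=Ef(\tilde X_1,\dots,\tilde X_{i-1},x,X_{i+1},\dots,X_d).$$

Choose a maximizing allocation in the definition of $f$ measurably, and let $\theta_i(x)\in[0,1]^m$ be the expectation of its $i$-th block. Then $\theta_i(x)$ is a subgradient of $\psi_i$ at $x$.

**The rule.** For each link $l$, user $i$ reports whether $X_{il}\le\lambda_{il}$, together with

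- the cell containing $X_{il}/\lambda_{il}$, if $X_{il}\le\lambda_{il}$ (where $0/0=0$);
- the cell containing $\theta_{il}(X_i)$, if $X_{il}>\lambda_{il}$.

This takes $2N\le K$ symbols per link. When $m=1$ the function $\theta_i$ is nondecreasing, so the rule is an ordinary threshold quantizer.

## 4 Analysis of the feedback rule

We replace the users by their estimates one at a time. Each replacement changes the competition that the other users face, so the individual losses are hard to add up. The inflation in $\tilde X_i$ absorbs the part of each loss that depends on this competition.

**Lemma 4.1** *For every user $i$,*

$$E\psi_i(X_i)\le E\psi_i(\tilde X_i)+\frac{\varepsilon}{\Gamma}\sum_lE(X_{il}-\lambda_{il})_+ .$$

**Proof:** Drop the index $i$, and write $\theta=\theta(X)$ and $\hat\theta=E[\theta\mid Y]$. By convexity, $\psi(X)-\psi(\tilde X)\le\theta^T(X-\tilde X)$.

Fix a link $l$ and let $\mathcal H=\{X_l>\lambda_l\}$. This event is determined by $Y$. Off $\mathcal H$, the numbers $X_l/\lambda_l$ and $\hat X_l/\lambda_l$ lie in the same cell, so (4) gives $X_l\le\tilde X_l$. On $\mathcal H$, the numbers $\theta_l$ and $\hat\theta_l$ lie in the same cell, so

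$$E[\theta_l(X_l-\lambda_l);\mathcal H]\le(1+\varepsilon)E[\hat\theta_l(X_l-\lambda_l);\mathcal H]+\frac\varepsilon\Gamma E(X_l-\lambda_l)_+ .$$

Conditioning on $Y$ shows that $E[\hat\theta_l(X_l-\lambda_l);\mathcal H]=E[\theta_l(\hat X_l-\lambda_l);\mathcal H]$. Hence

$$E[\theta_lX_l;\mathcal H]\le(1+\varepsilon)E[\theta_l\hat X_l;\mathcal H]+\frac\varepsilon\Gamma E(X_l-\lambda_l)_+ .$$

The two cases together give $E[\theta_l(X_l-\tilde X_l)]\le(\varepsilon/\Gamma)E(X_l-\lambda_l)_+$. Sum over $l$. $\blacksquare$

**Proof of Theorem 2.1(a):** By independence, $E\psi_i(\tilde X_i)=E\psi_{i+1}(X_{i+1})$, so the inequalities of Lemma 4.1 telescope. Using the subadditivity of $f$ and then (3), we get

$$\begin{aligned}Ef(X)&\le Ef(\tilde X)+\frac\varepsilon\Gamma\sum_eE(X_e-\lambda_e)_+\\&\le(1+\varepsilon)Ef(\hat X)+\frac\varepsilon\Gamma\Big[f(\lambda)+\sum_eE(X_e-\lambda_e)_+\Big]\\&\le(1+\varepsilon)Ef(\hat X)+\varepsilon Ef(X).\end{aligned}$$

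By (1),

$$\rho_K\ge\frac{1-\varepsilon}{1+\varepsilon}=2(1+\Gamma)^{-1/N}-1\ge1-\frac{2\ln(1+\Gamma)}N.\qquad\blacksquare$$

This bound is empty for very short reports. The next result covers them.

**Proposition 4.1** *If $m=1$ and $L=\ln(1+\Gamma)$, then $\rho_K\ge K/(K+56L)$ for all $K\ge2$.*

**Proof:** Part (a) gives $\rho_K\ge1-6L/K$. If $K\ge12L$, this is at least $K/(K+12L)$.

Otherwise let $K_0=\lceil12L\rceil\le14L$. For given weights, take a $K_0$-ary scheme with $Ef(\hat X)\ge\frac12Ef(X)$. Let each user keep a uniformly random set of $K-1$ symbols and merge the others into one. Its new estimate is at least $\hat X_i1\{Y_i\text{ is kept}\}$. By Jensen's inequality over the random sets, the new scheme earns at least $\frac{K-1}{K_0}Ef(\hat X)$. Thus $\rho_K\ge(K-1)/(2K_0)\ge K/(56L)$. $\blacksquare$

## 5 Some Classes of Systems and their $\rho_K$

Throughout this section $m=1$. In the examples all weights equal one, so that $X_i=R_i$. The converses in Sections 5.1 to 5.3 use only three facts about the estimates. They are independent, each takes at most $K$ values, and they are conditional expectations, so Jensen's inequality applies.

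### 5.1 One user at a time

**Proposition 5.1** *Every TDM system has $\rho_K\ge\cos^2(\pi/(2K))$. Some TDM system has $\rho_K\le1-1/(16K^2)$.*

For $K=2$ the scheme below is the median rule of Samuel-Cahn [15]. The example for the second claim is from [8].

**Proof:** We may assume that the $X_i$ have continuous laws, by adding small independent uniform noise and letting it tend to zero. Let $F$ be the distribution function of $\max_iX_i$, and let $h=\pi/(2K)$. All users quantize with the same thresholds, placed where $F$ equals $\sin^2(jh)$, $0\le j\le K$. The scheduler serves any user in the highest reported cell. Let $Z$ be that user's value.

Take $t$ in a cell $(a,b]$ with $F(t)>0$. The event $Z\le t<\max_iX_i$ requires the maximum to lie in $(t,b]$ and some user to lie in $(a,t]$. Condition on the identities and values of the users above $t$. The others are independent, each conditioned to be at most $t$, and they are all at most $a$ with probability at least $F(a)/F(t)$. Therefore

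$$P(Z\le t<\max_iX_i)\le\frac{(F(b)-F(t))(F(t)-F(a))}{F(t)}.\tag{5}$$

Write $F(a)=\sin^2(\phi-u)$, $F(t)=\sin^2\phi$ and $F(b)=\sin^2(\phi+v)$, with $u+v=h$. The numerator in (5) is the product of $\sin u\,\sin(2\phi+v)$ and $\sin v\,\sin(2\phi-u)$. These two numbers add up to $\sin2\phi\,\sin h$, so their product is at most $F(t)(1-F(t))\sin^2h$.

The probability in (5) is thus at most $(1-F(t))\sin^2h$. This also holds when $F(t)=0$, since then $F(b)=\sin^2h$. Integrating over $t$ gives $EZ\ge\cos^2h\cdot E\max_iX_i$.

For the second claim, take two independent rates uniform on $[0,1]$, and reveal the second to the scheduler. Since $E\max(x,X_2)=(1+x^2)/2$, the loss is at least $\frac12E(X_1-\hat X_1)^2\ge1/(24K^2)$. Finally, $Ef(X)=2/3$. $\blacksquare$

**Remark** Four bits therefore retain more than 99% of the TDM region, for any number of independent users and any bounded fading laws.

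### 5.2 Several users at a time

**Proposition 5.2** *For all integers $r\ge2$ and $K\ge2$, some on/off system that serves at most $r$ users at a time has $1-\rho_K\ge c_1\min\{1,(\ln r)/K\}$. Here $c_1>0$ is absolute.*

**Proof:** We make the level of competition faced by a user depend on channels that this user cannot see. Put

$$J=4K+1,\qquad\beta=\min\Big\{\frac14,\frac{\ln r}{3J}\Big\},\qquad\alpha=\frac1{2000},$$

and for $0\le j\le2J$ put

$$x_j=e^{-\beta j},\qquad n_j=2^{2J-j},\qquad g_j=\lfloor1/x_j\rfloor .$$

Then $\frac12\le g_jx_j\le1$ and $g_j\le\min\{r-1,2^J\}$.

Place $4^J$ *ordinary* users on a circle. Each has rate $x_j$ with probability $\alpha/n_j$, $0\le j\le2J$, and rate zero otherwise.

A *pattern* is specified by a type $j\in\{J,\dots,2J\}$ and a starting point on the circle. It consists of $g_j$ consecutive disjoint groups of $n_j$ ordinary users. There are $P=(J+1)4^J\le e^{2J}$ patterns. Add to each group its own *reserve* user, with constant rate $x_j$. Give each pattern its own *control* user, whose rate is $H$ with probability $1/P$ and zero otherwise. The absolute constant $H$ is fixed in Step 2.

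A set is feasible if, for some pattern, it consists of at most one member of each group and possibly the control user. Such a set has at most $r$ users. Let $G_p(x)$ be the sum, over the groups of pattern $p$, of the largest value in the group.

*Step 1: the loss in a random pattern.* For an ordinary user $i$, let

$$\varphi(t)=E(X_i-t)_+,\qquad D_i(t)=\varphi(t)-E(\hat X_i-t)_+\ge0,\qquad\Delta_{ij}=\frac{n_jD_i(x_j)}{x_j}.$$

There are $4K$ indices $j$ with $J<j<2J$. For at least $2K$ of them, $\hat X_i$ takes no value in $(x_{j+1},x_{j-1})$. For such a $j$, the function $D_i$ is piecewise affine on $[x_{j+1},x_{j-1}]$, with a single slope increase of $\alpha/n_j$ at $x_j$. Both pieces have length at least $\beta x_j/2$. Since $D_i(x_j)\ge0$, comparison with the chord gives

$$\max\{D_i(x_{j-1}),D_i(x_{j+1})\}\ge\frac{\alpha\beta x_j}{4n_j}.$$

It follows that $\Delta_{i,j-1}+\Delta_{i,j+1}\ge\alpha\beta/16$. Summing over these $j$ and using $J+1\le5K$, we obtain

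$$\frac1{J+1}\sum_{j=J}^{2J}\Delta_{ij}\ge\frac{\alpha\beta}{80}.\tag{6}$$

Now consider one group of type $j$. Its expected largest estimate is at most $x_j+\sum_iE(\hat X_i-x_j)_+$, where the sum runs over its ordinary users. Its expected largest rate is at least $x_j+(1-\alpha)n_j\varphi(x_j)$, because $P(X_i>x_j)\le\alpha/n_j$. Moreover,

$$n_j\varphi(x_j)=\alpha x_j\sum_{s=1}^j2^{-s}(e^{\beta s}-1)\le6\alpha\beta x_j.$$

The group therefore loses at least $\sum_iD_i(x_j)-6\alpha^2\beta x_j$. Sum over the groups, then average over starting points and types. By (6),

$$\frac1P\sum_p\big[EG_p(X)-EG_p(\hat X)\big]\ge\frac{\alpha\beta}{160}-6\alpha^2\beta\ge\frac{\alpha\beta}{320}.\tag{7}$$

*Step 2: the groups are rarely worth more than a control user.* Let $\kappa=J/4$ and $j\ge J$. For $1\le s\le j$, the number $z=x_{j-s}-x_j$ is at most $x_je^{s/4}$. By convexity in $s$, it is also at most $s/J$. Hence $e^{\kappa z}-1\le\kappa ze^{\kappa z}\le\kappa x_je^{s/2}$. Within one group,

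$$Ee^{\kappa\max_i(X_i-x_j)_+}\le1+\alpha\kappa x_j\sum_{s\ge1}2^{-s}e^{s/2}\le e^{\kappa x_j}.$$

The groups of a pattern are independent, so $Ee^{\kappa G_p(X)}\le e^{2\kappa g_jx_j}\le e^{J/2}$. By Jensen's inequality the same holds for $\hat X$. Using $y_+\le e^{\kappa y}$, we get for both $X$ and $\hat X$

$$E\big(\max_pG_p-H\big)_+\le e^{5J/2-HJ/4}\le\frac{\alpha\beta}{640}.\tag{8}$$

The last inequality holds for a large absolute $H$, since $\beta\ge(\ln2)/(3J)$. In particular, $Ef(X)\le2H+1$.

*Step 3: the total loss.* Reveal the control rates to the scheduler, which can only help it. Conditionally on these rates, the expected loss is nonnegative by Jensen's inequality.

With probability at least $1/e$, exactly one control user is on, and its pattern $p$ is then uniform. In that case complete knowledge earns at least $H+G_p(X)$. The best allocation for the estimates has value at most

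$$H+G_p(\hat X)+\big(\max_{p'}G_{p'}(\hat X)-H\big)_+ .$$

By (7) and (8), the total loss is at least $\alpha\beta/(640e)$. Dividing by $2H+1$ proves the claim. $\blacksquare$

### 5.3 General compatibility constraints

In the last example the control users carry a constant part of the throughput. To make the retained fraction vanish, we let the choice made at each rate scale determine who is eligible at the next scale. A related idea, that large values should be settled first, appears in the lower bounds of [16].

**Proposition 5.3** *For every sufficiently large integer $J$, there is an on/off system with $d=J^{9J}$ users and $\Gamma\le2^{J+1}$ such that $\rho_K\le C_2K/J$ for all $K\ge2$. Here $C_2$ is absolute.*

**Proof:** Let $M=J^3$, so that $d=M^{3J}$, and let $\delta=2^{-J}$. Write $[d]=\{1,\dots,d\}$. The rates are

$$X_i=\sum_{j=1}^JM^{-j}\zeta_{ij},$$

where the $\zeta_{ij}$ are independent Bernoulli variables with means $(2M)^j/d$.

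*Step 1: the constraints.* A *node* of depth $j\in\{1,\dots,J\}$ is a tuple $v=(s,S_1,\dots,S_{j-1})$, with $s\in[d]$, $S_l\subset[d]$ and $|S_l|\le M^l$. Its parent $v^-$ is obtained by deleting the last entry. The empty tuple is the root. There are at most $(d+1)^{2M^{j-1}}$ nodes of depth $j$.

Give each node a sign vector $\sigma_v\in\{-1,1\}^d$, and define

$$A_{\rm root}=[d],\qquad A_v=\{i\in A_{v^-}:\sigma_v(i)=1\},\qquad u_v=\sigma_v1_{A_{v^-}}.$$

Thus $1_{A_v}=\frac12(1_{A_{v^-}}+u_v)$.

Take a node $v_J=(s,S_1,\dots,S_{J-1})$ with ancestors $v_1,\dots,v_{J-1}$, and suppose that $S_l\subset A_{v_l}$ for each $l<J$. We declare $S_1\cup\dots\cup S_{J-1}\cup A_{v_J}$ and all its subsets feasible.

We fix the signs so that

$$|\langle u_v,\mathbf1\rangle|\le\delta^2d/2,\qquad|\langle u_v,u_{v'}\rangle|\le\delta^2d/2\quad(v\ne v'),\tag{9}$$

and so that each user lies in $A_v$ for at least $\delta d/2$ of the $d$ nodes $v=(s,\emptyset,\dots,\emptyset)$ of depth $J$.

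Independent uniform signs have these properties with positive probability. Each inner product in (9) is a sum of $d$ independent centred terms in $[-1,1]$. By Hoeffding's inequality, it violates (9) with probability at most $2e^{-\delta^4d/8}\le2e^{-M^{2J}/8}$, and there are only $e^{O(M^J)}$ such inner products. The second requirement concerns, for each user, a binomial variable with parameters $d$ and $\delta$. It fails with probability at most $de^{-\delta^2d/2}$.

The second requirement makes every singleton feasible and gives $(\delta/2)\mathbf1\in\mathcal A$. Hence $\Gamma\le2^{J+1}$. From (9), every node of depth $j$ satisfies

$$\tfrac12\,2^{-j}d\le|A_v|\le2\cdot2^{-j}d.\tag{10}$$

*Step 2: complete knowledge.* Take $s=1$. For $j=1,\dots,J-1$ in turn, let $S_j$ consist of the users of $A_{v_j}$ with $\zeta_{ij}=1$, truncated to size $M^j$. The node $v_j$ depends only on the variables of earlier scales. Given $v_j$, the number of candidates is thus binomial with mean at least $M^j/2$. Chebyshev's inequality gives $E|S_j|\ge M^j/4$, and so

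$$Ef(X)\ge(J-1)/4.\tag{11}$$

*Step 3: few nodes favour the quantizers.* Fix any $K$-ary quantizers. Let $t_j=4M^{-j-1}$ for $0\le j<J$, and let $t_J=0$. Since $\hat X_i\le t_0$, we can write $\hat X_i=\sum_{j=1}^JZ_{ij}$, where

$$Z_{ij}=\hat X_i\,1\{t_j<\hat X_i\le t_{j-1}\}.$$

Let $B_j=\{i:EZ_{ij}>0\}$. Each user belongs to at most $K$ of these sets. For $j<J$,

$$EZ_{ij}\le2E(\hat X_i-t_j/2)_+\le2E(X_i-t_j/2)_+\le\frac2d\sum_{l\le j}2^l\le\frac{2^{j+2}}d.\tag{12}$$

The final bound also holds for $j=J$, because $EX_i\le2^{J+1}/d$.

Call a node *exceptional* if $\langle u_v,1_{B_j}\rangle>\delta d$ for some $j$. Suppose that $n$ nodes satisfy this for the same $j$. The Cauchy–Schwarz inequality and (9) give

$$n\delta d\le\sqrt d\,\sqrt{nd+n^2\delta^2d/2},$$

so $n\le2/\delta^2$. There are therefore at most $2J4^J$ exceptional nodes. Let $T$ be the union of all the sets $S_l$ that occur in them. This set is deterministic, and

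$$E\sum_{i\in T}\hat X_i\le2J4^J\cdot M^J\cdot\frac{2^{J+1}}d\le1.\tag{13}$$

*Step 4: the value of a feasible set.* Take a feasible set with its path $v_1,\dots,v_J$. Let $h$ be the largest depth at which the path is exceptional. If there is none, let $h=0$ and let $v_0$ be the root. Put $D_j=A_{v_{\max(j,h)}}$.

The sets $S_l$ with $l<h$ lie in $T$. Users in any $S_l$ with $\hat X_i\le t_l$ contribute at most $\sum_lM^lt_l\le4J/M\le1$ in total. Every remaining user with $Z_{ij}>0$ lies in $A_{v_l}$ for some $l\ge\max(j,h)$, and hence in $D_j$. So the value of the set is at most

$$1+\sum_{i\in T}\hat X_i+\sum_{j=1}^J\sum_{i\in D_j}Z_{ij}.\tag{14}$$

No node of the path below depth $h$ is exceptional. For $j>h$, iterating the identity for $1_{A_v}$ therefore gives

$$|D_j\cap B_j|\le2^{h-j}|A_{v_h}\cap B_j|+\delta d.$$

Using (10), (12) and $\sum_j1_{B_j}\le K$, we find for every path that

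$$\sum_j\sum_{i\in D_j}EZ_{ij}\le\frac4d\Big(2^{h+1}|A_{v_h}|+2^hK|A_{v_h}|+2^{J+1}\delta d\Big)\le8K+24.\tag{15}$$

It remains to account for the path being chosen after the reports are seen. If independent variables $Z_i$ lie in $[0,t]$, then $Ee^{Z_i/t}\le e^{2EZ_i/t}$. For any family $\mathcal D$ of sets, it follows that

$$E\max_{D\in\mathcal D}\sum_{i\in D}(Z_i-2EZ_i)\le t\ln|\mathcal D|.$$

The set $D_j$ belongs to a node that has depth $j$ or is exceptional, so it has at most $(d+1)^{3M^{j-1}}$ possible values. Apply the last inequality with $t=t_{j-1}=4M^{-j}$. The right sides add up to at most $12J\ln(d+1)/M\le1$. Together with (13), (14) and (15), this gives

$$Ef(\hat X)\le3+2(8K+24).$$

Comparison with (11) completes the proof. $\blacksquare$

**Proof of Theorem 2.1(b) and (c):** Part (c) follows from Propositions 5.1 and 5.2, and from part (a) with $\Gamma\le r+1$. The lower bound in (b) follows from Proposition 4.1.

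For the upper bound in (b), fix a large absolute constant $C_3$. If $\ln\Gamma_0\ge C_3K$, use Proposition 5.3 with $J=\lfloor\log_2\Gamma_0\rfloor-1$. This gives

$$\rho^*\le\frac{C_2K}{\ln\Gamma_0}\le\frac K{K+(\ln\Gamma_0)/(2C_2)}.$$

Otherwise use Proposition 5.2 with $r=\lfloor\Gamma_0\rfloor-1\ge2$. This gives $\rho^*\le1-c(\ln\Gamma_0)/K\le K/(K+c\ln\Gamma_0)$. Both examples are on/off systems. $\blacksquare$

### 5.4 Dependent users

Assumption A cannot be dropped. With two TDM users, half of the region is available without feedback, and no fixed width guarantees more. The proof adapts a standard type of hard distribution for comparing two integers (cf. [17]).

**Proposition 5.4** *For every $K$ and every $\epsilon>0$, some two-user TDM system with dependent rates has $\rho_K\le\frac12+\epsilon$.*

**Proof:** Choose a depth uniformly from $\{0,\dots,n-1\}$, and then a uniform dyadic interval $I$ of that depth in $\{1,\dots,2^n\}$. A fair coin assigns its halves $I^-$ and $I^+$ to the two users. Each user $i$ draws $s_i$ uniformly from its half. Call the resulting law $Q$.

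Let $R_i=M^{s_i}$, and let $\gamma$ have density proportional to $M^{-\max(s_1,s_2)}$ with respect to $Q$. The fraction of the optimal sum throughput that a scheme earns is at most $1/M$ plus the expected share, under $Q$, that it gives to the user with the larger rate.

Let $p_i(I)\in\mathbb R^K$ be the law of user $i$'s report when $s_i$ is uniform on $I$. Along a random descent through the dyadic intervals, $p_i$ is a martingale in the probability simplex with increments $\pm\frac12(p_i(I^+)-p_i(I^-))$. The squared Euclidean lengths of these increments have total mean at most one. Hence

$$E\,\tfrac12|p_i(I^+)-p_i(I^-)|_1\le\sqrt{K/n}.$$

The laws of the pair of reports under the two values of the coin are thus within $2\sqrt{K/n}$ in total variation. The expected share is therefore at most $\frac12+\sqrt{K/n}$. Take $n$ and $M$ large. $\blacksquare$

## 6 Gradient scheduling with quantized feedback

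The best quantizers depend on the weights, so we let the gradient rule of [1] select the scheme. Assume A, and assume that the rates lie in a known interval $[0,B]$. Let $U$ be increasing, concave and continuously differentiable on $\mathbb R_+^d$, and let $w^*$ maximize it over $\bar{\mathcal R}$. As in [1], the scheduler observes the throughput that it delivers.

Fix $\delta>0$. Let $\mathcal Q$ be the set of $K$-ary schemes that read each rate rounded down to a multiple of $\delta$, and whose allocations lie in a fixed finite $\delta$-net of $\mathcal A$. This set is finite and does not depend on $\gamma$.

Time is divided into frames. In frame $n$ the scheduler first runs each $Q\in\mathcal Q$ for $T$ slots and records its average throughput $\hat w_n(Q)$. It then runs a maximizer of $\nabla U(W_n)^T\hat w_n(Q)$ for $\lceil|\mathcal Q|/\delta\rceil T$ slots. With $V_n$ the average throughput over the frame, it updates

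$$W_0=0,\qquad W_{n+1}=W_n+\mu(V_n-W_n).$$

**Theorem 6.1** *Let $\epsilon>0$. If $\delta$ and $\mu$ are small enough, and $T$ is large enough given $\delta$ and the channel process, then*

$$\liminf_{n\to\infty}EU(W_n)\ge\max_{w\in\bar{\mathcal R}_K}U(w)-\epsilon\ge U(\rho_Kw^*)-\epsilon .$$

**Proof:** Implied constants depend only on $d,m,B$ and $U$. Given any scheme, let each user resample its rate vector from its conditional law given the rounded rates, and apply the scheme to the resampled vectors. By A, these vectors have the original joint law, and they differ from the true ones by at most $\delta$ in each coordinate. After rounding the allocations, we have a mixture of schemes in $\mathcal Q$. Hence every point of $\bar{\mathcal R}_K$ is within $O(\delta)$ of the convex hull of the throughputs of $\mathcal Q$.

Let $e_n$ be the largest deviation of a scheme's time average from its mean, over all schemes in $\mathcal Q$ and all blocks of frame $n$. By stationarity, $Ee_n$ does not depend on $n$. By the mean ergodic theorem, it tends to zero as $T\to\infty$.

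Let $w'$ maximize $U$ over $\bar{\mathcal R}_K$. The test blocks take up at most a fraction $\delta$ of a frame, so

$$\begin{aligned}\nabla U(W_n)^T(V_n-W_n)&\ge\nabla U(W_n)^T(w'-W_n)-O(\delta+e_n)\\&\ge U(w')-U(W_n)-O(\delta+e_n).\end{aligned}$$

The iterates stay in a compact set, on which $\nabla U$ is uniformly continuous. Thus $\Delta_n=U(w')-EU(W_n)$ satisfies

$$\Delta_{n+1}\le(1-\mu)\Delta_n+\mu\big(O(\delta+Ee_0)+o(1)\big),$$

where $o(1)\to0$ as $\mu\to0$, uniformly in $n$. This gives the first inequality. The second holds because $\rho_Kw^*\in\bar{\mathcal R}_K$. $\blacksquare$

**Remark** The set $\mathcal Q$ is very large. The theorem shows that the region can be attained without channel statistics, and makes no claim about computation or speed of convergence.

## 7 Conclusions

For independent users with one rate each, we found the worst-case report width needed to retain $1-\epsilon$ of the rate region, up to an additive constant for small $\epsilon$. The width does not depend on the dynamic range of the fading, and it grows only doubly logarithmically with the correlation gap of the constraints. Allowing even two users to be served together can double the leading term. The converses concern simultaneous fixed-width reports about the current slot. They do not address interactive polling or coding that exploits channel memory.
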